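\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{subexam}{Subexample}[exam]
\newtheorem{rem}{Remark}[section]

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\tl}{\tilde\ell}
\newcommand{\Av}{\overline A}
\newcommand{\br}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Attaining the Semiparametric Information Bound\\ at Almost All Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a real parameter with a finite information bound be given in an arbitrary dominated model. An estimator is called essentially efficient if, under each distribution in the model, it is asymptotically efficient along a set of sample sizes of logarithmic density one. Necessary and sufficient conditions for the existence of such an estimator are obtained. Besides a preliminary estimator and a consistent estimator of the efficient influence function, they involve only finite mixtures of distributions from the model. Given these two estimators, it suffices to solve the estimation problem on compact parameter sets, or almost everywhere under each prior. It is also proved that a bound that is approached by regular estimators is essentially attained if and only if it can be estimated consistently. This determines when essential efficiency can be achieved under infinitely many equality constraints on efficiently estimable parameters.

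The exceptional sample sizes cannot be avoided. For the integral of a squared density of Sobolev smoothness $1/4$, regular estimators come arbitrarily close to the information bound, but no estimator is efficient. The same happens for the common mean of infinitely many components, each of which has an efficient estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $X_1,\dots,X_n$ are independent observations on $(\mathcal X,\mathcal A)$ whose common distribution $P$ belongs to a model $\cP$, and that $\nu:\cP\to\mathbb R$ is to be estimated. Vector parameters may be treated componentwise. We work in the framework of Bickel, Klaassen, Ritov and Wellner (1993), abbreviated BKRW. At each $P$ the score functions of the paths under consideration form a linear space with closure $\dot\cP$ in $L_2(P)$, and $\nu$ is pathwise differentiable with efficient influence function $\tl_P\in\dot\cP$. The information bound is $V(P)=\int\tl_P^2\,dP$. Write $\br x=\min(1,|x|)$ and, for an estimator $T=(T_n)$,
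\begin{equation}\label{risk}
S_n(P)=\nu(P)+\frac1n\sum_{i=1}^n\tl_P(X_i),\qquad
r_n(T,P)=E_P\br{\sqrt n\,(T_n-S_n(P))}.
\end{equation}
Then $T$ is efficient at $P$ precisely when $r_n(T,P)\to0$.

Our subject is the existence of estimators that are efficient throughout $\cP$. Ritov and Bickel (1990) showed that a finite bound does not even guarantee a polynomial rate of convergence. Following Bickel (1982), Schick (1986) and Klaassen (1987) constructed efficient estimators from a $\sqrt n$-consistent estimator of $\nu$ and a consistent, $\sqrt n$-unbiased estimator of $\tl_P$. Klaassen proved that these are also necessary, under a uniform integrability condition. However, to decide whether $\sqrt n$-unbiasedness can be achieved is nearly the original problem, and Klaassen (2023, Chapter 8) notes that there is no complete theory.

Klaassen and Susyanto (2015, 2016) obtained an existence theorem of a different kind. An efficient estimator of a Euclidean parameter, about which nothing else is known, can be turned into an efficient estimator under finitely many smooth constraints. Their key step is to estimate $V$ by applying the given estimator to small blocks of the sample. So consistent estimability of the bound is necessary for attaining it. Under infinitely many constraints their method yields estimators with variances arbitrarily close to the bound. One would like to impose more constraints as $n$ grows, but the permissible speed depends on the unknown $P$.

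Both problems have a complete answer once a null set of sample sizes is disregarded. For a sequence $x=(x_n)$ let
\begin{equation}\label{logav}
A_N(x)=\sum_{n\le N}\frac{x_n}n\Big/\sum_{n\le N}\frac1n,\qquad \Av(x)=\limsup_{N\to\infty}A_N(x).
\end{equation}
We call $T$ \emph{essentially efficient at} $P$ if $\Av(r(T,P))=0$, and \emph{essentially efficient} if this holds at every $P\in\cP$. Equivalently, $r_n(T,P)\to0$ outside a set of sample sizes of logarithmic density zero, which may depend on $P$. Along the other sample sizes $T$ is regular, with limit distribution $N(0,V(P))$.

Our first main result, Theorem \ref{main}, gives necessary and sufficient conditions for the existence of an essentially efficient estimator in a dominated model. In it, $\sqrt n$-unbiasedness is replaced by a condition on finite mixtures that involves no estimators. Once $\nu$ has a preliminary estimator and $\tl_P$ a consistent one, every failure of essential efficiency is witnessed by a single prior. The second main result, Theorem \ref{sharp}, is a converse of the observation of Klaassen and Susyanto: a bound that is approached by regular estimators is essentially attained if and only if it can be estimated consistently. Theorem \ref{constraints} applies this to infinitely many constraints. Section \ref{sec:recover} recovers $V$ and $\tl_P$ from an essentially efficient estimator, Section \ref{sec:main} states the theorems, and Section \ref{sec:construction} constructs the estimators. The examples of Section \ref{sec:examples} show that the exceptional sample sizes cannot be removed from any of the three theorems. Two proofs are deferred to Appendix \ref{app}.

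We do not give a criterion for efficiency at all sample sizes, and our constructions are meant as existence proofs. The analogous question for consistency was answered by Le Cam and Schwartz (1960). For moment restrictions, approximation of the bound by finitely many constraints goes back to Chamberlain (1987), and Donald, Imbens and Newey (2003) let their number grow with the help of explicit remainder bounds. No such bounds are available here. That averaging risks over sample sizes may remove an obstruction present at individual sample sizes is known in model selection; see van Erven, Gr\"unwald and de Rooij (2012).

\section{Recovering the Efficient Influence Function}\label{sec:recover}

A function $v$ on $\cP$ is called \emph{estimable} if there are statistics converging to $v(P)$ in probability under every $P\in\cP$. The efficient influence function is called estimable if there are measurable functions $\hat\ell_n(x)=\hat\ell_n(x;X_1,\dots,X_n)$ with $\|\hat\ell_n-\tl_P\|_P\to0$ in probability under every $P$. Here $\|\cdot\|_P$ is the $L_2(P)$-norm. We extend the characteristic function method of Klaassen and Susyanto (2015, Section 4) from $V$ to $\tl_P$.

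Let $T$ be essentially efficient. Fix $P$ and write $r_m=r_m(T,P)$ and $V=V(P)$. Define
\begin{gather*}
\Delta_m=\sqrt m\,\{T_m(X_1,\dots,X_m)-T_m(X_{m+1},\dots,X_{2m})\},\\
c_m=E_P\cos\Delta_m,\qquad f_m(x)=\frac1{\sqrt m}\sum_{j=1}^mE_P(\sin\Delta_m\mid X_j=x),
\end{gather*}
and let $\Delta_m^0,c_m^0,f_m^0$ be the same quantities with $S_m(P)$ in place of $T_m$. Since $E_P\br{\Delta_m-\Delta_m^0}\le2r_m$, we have $|c_m-c_m^0|\le4r_m$, and $F=\sin\Delta_m-\sin\Delta_m^0$ satisfies $E_PF^2\le8r_m$. By symmetry $F$ has mean zero, so the variables $E_P(F\mid X_j)$ are projections of $F$ on mutually orthogonal subspaces. The inequalities of Cauchy--Schwarz and Bessel give
\[
\|f_m-f_m^0\|_P^2\le\sum_{j=1}^mE_P\{E_P(F\mid X_j)\}^2\le8r_m .
\]
Let $\phi_m=E_P\exp(i\tl_P(X_1)/\sqrt m)=1-V/(2m)+o(1/m)$. Then
\[
c_m^0=|\phi_m|^{2m}\to e^{-V},\qquad
f_m^0=\sqrt m\,|\phi_m|^{2m-2}\,\Im\big(\overline{\phi_m}\,e^{i\tl_P/\sqrt m}\big)\to e^{-V}\tl_P .
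\]
The second convergence holds in $L_2(P)$, because $\sqrt m\,|\phi_m-1|\to0$ and $|\sqrt m\sin(\tl_P/\sqrt m)|\le|\tl_P|$. As $A_N(\sqrt r)\le\sqrt{A_N(r)}\to0$, we conclude that
\begin{equation}\label{cf}
A_N(c)\to e^{-V},\qquad \|A_N(f)-e^{-V}\tl_P\|_P\to0 .
\end{equation}

Now take $N=\lfloor n^{1/4}\rfloor$ and form $B=\lfloor n/(2N)\rfloor$ disjoint blocks of $2N$ observations. For $m\le N$, each block provides the unbiased estimator $\cos\Delta_m$ of $c_m$. It also provides an unbiased estimator of $f_m(x)$, bounded by $\sqrt N$: substitute $x$ for the $j$th observation in $\sin\Delta_m$, sum over $j\le m$, and divide by $\sqrt m$. Averaging over $m$ as in \eqref{logav} and over the blocks, we get estimators $\hat c$ and $\hat f$ with
\[
E_P(\hat c-A_N(c))^2\le1/B,\qquad E_P\|\hat f-A_N(f)\|_P^2\le N/B .
\]
Both bounds tend to zero. By \eqref{cf}, $-\log\hat c$ and $\hat f/\hat c$, set to zero if $\hat c\le0$, are consistent for $V$ and $\tl_P$. This establishes the following result, which needs neither domination nor uniform integrability.

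\begin{prop}\label{recover}
If an essentially efficient estimator exists, then the information bound and the efficient influence function are estimable.
\end{prop}

\section{Ambiguity and Main Results}\label{sec:main}

Let $\Pi$ be a prior on $\cP$ with finite support. Draw $P$ from $\Pi$, then $X_1,\dots,X_n$ from $P$, and then $Q$ from the posterior distribution, independently of $P$ given the sample. Put
\begin{equation}\label{rho}
\rho_n(\Pi)=E\br{\sqrt n\,(S_n(Q)-S_n(P))} .
\end{equation}
This measures the disagreement between one-step estimators started at two distributions that explain the data equally well. For fixed $P$ and $Q$ the mean of $S_n(Q)-S_n(P)$ under $P$, when it exists, is the von Mises remainder $\nu(Q)-\nu(P)+\int\tl_Q\,dP$. We define the \emph{ambiguity} of a set $\cS\subset\cP$ by
\begin{equation}\label{ambiguity}
D(\cS)=\limsup_{N\to\infty}\ \sup_\Pi A_N(\rho(\Pi)),
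\end{equation}
where $\Pi$ ranges over the priors with finite support in $\cS$.

The pairs $(P,X_1,\dots,X_n)$ and $(Q,X_1,\dots,X_n)$ of a distribution and a sample have the same law. By the triangle inequality every estimator $T$ therefore satisfies
\begin{equation}\label{lower}
\rho_n(\Pi)\le2\int r_n(T,P)\,d\Pi(P).
\end{equation}
Suppose $T$ is essentially efficient and $\varepsilon>0$. The sets
\[
\{P:\ A_N(r(T,P))\le\varepsilon/2\text{ for all }N\ge M\},\qquad M=1,2,\dots,
\]
cover $\cP$, and by \eqref{lower} each has ambiguity at most $\varepsilon$. Next, call an estimator $\bar\nu_n$ \emph{essentially $\sqrt n$-consistent} if
\begin{equation}\label{rootn}
\lim_{M\to\infty}\Av\big(P(\sqrt n\,|\bar\nu_n-\nu(P)|>M)\big)=0,\qquad P\in\cP .
\end{equation}
All $\sqrt n$-consistent estimators have this property. So has $T$, for which the probability in \eqref{rootn} is at most $r_n(T,P)+V(P)/(M-1)^2$ if $M>1$. Together with Proposition \ref{recover} this proves the necessity part of the theorem below.

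We say that a model dominated by a $\sigma$-finite measure $\mu$ is \emph{continuously parametrized} if $\cP=\{P_\omega:\omega\in\Omega\}$ with $\Omega$ a Polish space, $\nu(P_\omega)$ is continuous in $\omega$, and $\sqrt{p_\omega}$ and $\tl_{P_\omega}\sqrt{p_\omega}$ are continuous as maps into $L_2(\mu)$. Here $p_\omega=dP_\omega/d\mu$. Usually $\omega$ consists of a Euclidean parameter and a nuisance parameter from a separable Banach space.

\begin{thm}\label{main}
Let $\cP$ be dominated. An essentially efficient estimator of $\nu$ exists if and only if the following conditions hold.
\begin{itemize}
\item[\rm(i)] There is an essentially $\sqrt n$-consistent estimator of $\nu$.
\item[\rm(ii)] The efficient influence function is estimable.
\item[\rm(iii)] For every $\varepsilon>0$, $\cP$ is a countable union of sets of ambiguity at most $\varepsilon$.
\end{itemize}
If $\cP$ is continuously parametrized, {\rm(iii)} may be replaced by either of the following conditions, in which efficiency still refers to the influence function of $\cP$.
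\begin{itemize}
\item[\rm(iv)] For every compact $K\subset\Omega$, some estimator is essentially efficient at all $P_\omega$, $\omega\in K$.
\item[\rm(v)] For every prior on $\Omega$ with compact support, some estimator is essentially efficient at $P_\omega$ for almost all $\omega$.
\end{itemize}
\end{thm}

Clearly (iv) is necessary and implies (v). That (v) implies (iii) is shown in Appendix \ref{app}. The sufficiency of (i)--(iii) is proved in the next section.

The conditions become much simpler when good regular estimators are at hand. Recall the Convolution Theorem in the form of Theorem 3.3.2 of BKRW. If $T$ is regular at $P$ and $h\in\dot\cP$, then under $P$
\begin{equation}\label{convolution}
\Big(\sqrt n\,(T_n-S_n(P)),\ \frac1{\sqrt n}\sum_{i=1}^n\tl_P(X_i),\ \frac1{\sqrt n}\sum_{i=1}^nh(X_i)\Big)\to_d(W,Z,Z_h),
\end{equation}
with $W$ independent of the normal vector $(Z,Z_h)$. We call the information bound \emph{sharp} if there are countably many estimators, regular throughout $\cP$, such that at each $P$ the weak closure of the set of their limit distributions contains $N(0,V(P))$.

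\begin{thm}\label{sharp}
Let $\cP$ be any model, dominated or not, in which the information bound is sharp. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] An essentially efficient estimator exists.
\item[\rm(b)] $V$ is estimable.
\item[\rm(c)] $V$ is the pointwise supremum of countably many estimable functions.
\end{itemize}
They hold if $\mathcal A$ is countably generated and $\dot\cP$ contains all mean zero functions in $L_2(P)$, at every $P$.
\end{thm}

Note that $V$ is a supremum of bounds for parametric submodels. So (c) asks only that countably many of these simpler bounds suffice, and that each be estimable.

We now return to constraints. Let $\theta_0,\theta_1,\dots$ be real parameters on $\cP$ with efficient estimators $\hat\theta_{n,j}$ and efficient influence functions $\tl_j$. Consider estimation of $\nu=\theta_0$ within
\begin{equation}\label{submodel}
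\cQ=\{P\in\cP:\ \theta_j(P)=0\text{ for all }j\ge1\}.
\end{equation}
By the delta method this covers nonlinear constraints, each a continuously differentiable function of finitely many efficiently estimable parameters. We assume that at each $P\in\cQ$ the efficient influence function within $\cQ$ is
\begin{equation}\label{projection}
\tl_0-\text{(projection of $\tl_0$ on the closed linear span of $\tl_1,\tl_2,\dots$)} .
\end{equation}
This holds if the tangent space of $\cQ$ consists of all elements of $\dot\cP$ orthogonal to $\tl_1,\tl_2,\dots$, which is the counterpart of the full rank condition of Klaassen and Susyanto (2016). The estimators $\hat\theta_{n,0}-\sum_{j=1}^kq_j\hat\theta_{n,j}$, with $k$ finite and $q_j$ rational, are regular and asymptotically normal within $\cQ$. By \eqref{projection} the infimum of their limit variances is the information bound of $\cQ$. That bound is therefore sharp, and Theorem \ref{sharp} gives the first part of the next result. The second part is proved in Examples \ref{commonmean} and \ref{notestimable}.

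\begin{thm}\label{constraints}
Under \eqref{projection}, an essentially efficient estimator of $\nu$ within $\cQ$ exists if and only if the information bound of $\cQ$ is estimable on $\cQ$. There is such a submodel in which the bound is not estimable. There is another in which the bound is identically one and no efficient estimator exists.
\end{thm}

\section{Construction of Essentially Efficient Estimators}\label{sec:construction}

A sample of size $n$ does not reveal how an estimator behaves at sample size $n$. By splitting it into blocks we do learn how the estimator behaved at much smaller sample sizes. We therefore treat $\log n$ as time and the choice among countably many estimators as a problem of prediction with expert advice, with delayed feedback.

We use medians to combine estimators. If $\tilde y$ is a median of a distribution $w$, then
\begin{equation}\label{median}
\br{c(\tilde y-z)}\le2\int\br{c(y-z)}dw(y),\qquad z\in\mathbb R,\ c>0,
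\end{equation}
since $w$ gives mass at least $1/2$ to points that are at least as far from $z$ as $\tilde y$ is.

Let $a_t=4^{t^2}$ and $I_t=\{n:a_t\le n<a_{t+1}\}$. For a sequence $(x_n)$ in $[0,1]$ let $\bar x_t$ be its average over $I_t$ with weights proportional to $1/n$. The indices $2^s<t\le2^{s+1}$ form \emph{phase} $s$, and $y^{[s]}$ denotes the arithmetic mean of a sequence $(y_t)$ over this phase. From $\sum_{n\in I_t}1/n\sim2t\log4$ one obtains
\begin{equation}\label{phases}
\limsup_{s\to\infty}\bar x^{[s]}\le2\Av(x),\qquad\text{and}\qquad \bar x^{[s]}\to0\ \text{ implies }\ \Av(x)=0 .
\end{equation}

\begin{thm}\label{aggregation}
Let $T^{(1)},T^{(2)},\dots$ be estimators and let $\lambda_n(j,P)\in[0,1]$ be given numbers. Let $\hat\lambda_t(j)\in[0,1]$, $j\le t$, be statistics based on the first $a_{t+4}$ observations. Assume that for every $P\in\cP$:
\begin{itemize}
\item[\rm(A)] $\inf_j\Av(\lambda(j,P))=0$;
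\item[\rm(B)] the errors $e_t=E_P\max_{j\le t}|\hat\lambda_t(j)-\bar\lambda_t(j,P)|$ satisfy $e^{[s]}\to0$;
\item[\rm(C)] for each $\varepsilon>0$ there are a constant $C$ and a sequence $(y_n)$ in $[0,1]$ with $\Av(y)\le\varepsilon$ such that $r_n(T^{(j)},P)\le C\lambda_n(j,P)+y_n$ for all $j$ and $n$.
\end{itemize}
For $t$ in phase $s\ge1$ define probability weights
\begin{equation}\label{weights}
w_t(j)\propto\exp\Big(-2^{-s/2}\sum_{2^s<u\le t-5}\hat\lambda_u(j)\Big),\qquad j=1,\dots,s .
\end{equation}
For $n\in I_t$ compute $T^{(1)},\dots,T^{(s)}$ from the last $n'=n-a_{t-1}$ observations, and let $\hat\nu_n$ be their smallest $w_t$-weighted median. Then $\hat\nu_n$ is essentially efficient.
\end{thm}

\begin{proof}
Put $\eta=2^{-s/2}$, and define $w_t'$ as in \eqref{weights} with the sum extended to $u\le t-1$. Then $w_t\le e^{4\eta}w'_t$. The $w_t'$ are ordinary exponential weights. For $s$ experts and arbitrary losses in $[0,1]$ their regret over $2^s$ rounds is at most $\eta^{-1}\log s+2^s\eta/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So, for $j\le s$ and with $t$ running through phase $s$,
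\[
\sum_t\sum_{i\le s}w_t(i)\hat\lambda_t(i)\le e^{4\eta}\Big(\sum_t\hat\lambda_t(j)+2^{s/2}\big(\log s+\tfrac18\big)\Big).
\]
Fix $P$, and for $n\in I_t$ put
\[
z_n=\sum_iE_Pw_t(i)\,\lambda_n(i,P),\qquad x_n=\sum_iE_Pw_t(i)\,r_n(T^{(i)},P).
\]
Divide the regret inequality by $2^s$ and take expectations. By (B) and \eqref{phases} we get $\limsup_s\bar z^{[s]}\le2\Av(\lambda(j,P))$ for every $j$. Hence $\Av(z)=0$ by (A) and \eqref{phases}, and $\Av(x)=0$ by (C).

The weights $w_t$ depend on the first $a_{t-1}$ observations only, so they are independent of the last $n'$. If $S'$ denotes $S_{n'}(P)$ computed from the latter, then $nE_P(S'-S_n(P))^2=V(P)(n/n'-1)$. Whenever both $n$ and $n'$ belong to $I_t$, inequality \eqref{median} yields
\[
r_n(\hat\nu,P)\le2\sqrt{n/n'}\;x_{n'}+\sqrt{V(P)(n/n'-1)} .
\]
Here $n/n'\to1$, the map $n\mapsto n'$ is injective on these $n$, and $1/n\le1/n'$. The remaining $n\in I_t$ have $\sum1/n\le a_{t-1}/a_t$, which is summable in $t$. It follows that $\Av(r(\hat\nu,P))=0$.
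\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
Assume (i)--(iii). We apply Theorem \ref{aggregation} with $\lambda_n(j,P)=r_n(T^{(j)},P)$, so that (C) is trivial.

We first construct estimators that satisfy (A). Let $D(\cS)\le\varepsilon$, and let $\delta_N$ be the supremum in \eqref{ambiguity}. Consider randomized estimators, that is, Markov kernels from $\mathcal X^n$ to $[-\infty,\infty]$, with loss $1$ at $\pm\infty$. By the Banach--Alaoglu theorem they form a convex, weak$^*$ compact subset of the dual of $L_1(\mu^n;C[-\infty,\infty])$, and the risk \eqref{risk} at each $P$ is a continuous affine function on this set. For a prior $\Pi$ with finite support in $\cS$, the randomized estimator $S_n(Q)$ of \eqref{rho} has average risk $\rho_n(\Pi)$. The minimax theorem of Fan (1953), applied to the product of these sets over $n\le N$, now gives randomized estimators whose risks have $A_N$-average at most $\delta_N$ at every $P\in\cS$. Replace each kernel by its smallest median, and an infinite median by $0$. By \eqref{median} this gives ordinary estimators $T_{N,1},\dots,T_{N,N}$ with
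\[
\sup_{P\in\cS}A_N\big(r(T_{N,\cdot},P)\big)\le2\delta_N .
\]
Let $N_u=2^{2^u}$, and put $T_n=T_{N_u,n}$ for $N_{u-1}<n\le N_u$. If $P\in\cS$ and $N_{u-1}<N\le N_u$, then
\[
\sum_{n\le N}\frac{r_n(T,P)}n\le O(1)+\sum_{v\le u}2\delta_{N_v}(1+\log N_v)\le(2\varepsilon+o(1))\,2^{u+1}\log2 ,
\]
while $\log N\ge2^{u-1}\log2$. So $\Av(r(T,P))\le8\varepsilon$ on $\cS$. Doing this for all sets in the covers of (iii), with $\varepsilon=1,\frac12,\frac13,\dots$, we obtain countably many estimators $T^{(j)}$ that satisfy (A).

To verify (B), take four disjoint parts of size $a_{t+3}$ from the first $a_{t+4}$ observations. From the first part compute the estimators $\bar\nu_m$, $m\in I_{t+2}$, of (i), and let $\nu_t^*$ be their median with weights proportional to $1/m$. Write $\pi_m=P(\sqrt m\,|\bar\nu_m-\nu|>M)$. By \eqref{median},
\[
E_P\br{\sqrt{a_{t+1}}\,(\nu_t^*-\nu)}\le2M\sqrt{a_{t+1}/a_{t+2}}+2\bar\pi_{t+2}.
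\]
Since $M$ is arbitrary, \eqref{rootn} and \eqref{phases} show that the phase means of the left side tend to zero. From the second part compute the estimator $\hat\ell$ of (ii), and let $\bar\ell$ be the mean of $\hat\ell$ over the third part. For fresh observations $X_1',\dots,X_m'$, $m\in I_t$, consider the observable loss
\[
L_m(j)=\br{\sqrt m\Big(T_m^{(j)}(X_1',\dots,X_m')-\nu_t^*-\frac1m\sum_{i=1}^m\big(\hat\ell(X_i')-\bar\ell\,\big)\Big)} .
\]
On the event $\|\hat\ell-\tl_P\|_P\le1$, whose probability tends to one, its conditional mean given the first three parts differs from $r_m(T^{(j)},P)$ by at most
\[
\br{\sqrt{a_{t+1}}\,(\nu_t^*-\nu)}+\|\hat\ell-\tl_P\|_P+\br{\sqrt{a_{t+1}}\,\Big(\bar\ell-\int\hat\ell\,dP\Big)} .
\]
This bound does not depend on $j$ or $m$. Its last two terms tend to zero in probability, by (ii) and since $a_{t+1}/a_{t+3}\to0$. Finally, cut the fourth part into $4^t$ disjoint blocks of size $a_{t+1}$, discarding the rest. Let $\hat\lambda_t(j)$ be the average of $L_m(j)$ over these blocks and, with weights proportional to $1/m$, over $m\in I_t$. Its conditional standard deviation is at most $2^{-t}$. The maximum over $j\le t$ thus adds at most $t2^{-t}$ to $e_t$, and (B) follows.
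\end{proof}

\begin{rem}
Domination was used only in the minimax step. So in any model that satisfies (i) and (ii), countably many estimators may be merged into one that is essentially efficient wherever at least one of them is.
\end{rem}

In the setting of Theorem \ref{sharp} no estimator of $\tl_P$ is given, and the risks \eqref{risk} cannot be estimated directly. Instead we judge each estimator by its distances to the others.

\begin{proof}[Proof of Theorem \ref{sharp}]
Proposition \ref{recover} shows that (a) implies (b), which trivially implies (c). Assume (c), with nonnegative functions, as we may. Let $(T^{(i)},v_i)$, $i\ge1$, run through all pairs consisting of one of the given regular estimators and one of these functions. With $W_i$ as in \eqref{convolution},
\begin{equation}\label{kappa}
\kappa_i(P):=\lim_{n\to\infty}E_P\exp\Big(-\frac n2(T_n^{(i)}-\nu)^2\Big)=\frac1{\sqrt{1+V}}\,E\exp\Big(-\frac{W_i^2}{2(1+V)}\Big).
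\end{equation}
This function is estimable. Indeed, take $m=\lfloor\sqrt n\rfloor$ disjoint blocks of size $m$, and average $\exp(-m(T_m^{(i)}-T_n^{(i)})^2/2)$ over them, with $T_m^{(i)}$ computed from the block. Replacing $T_n^{(i)}$ by $\nu$ changes the average by at most $\sqrt m\,|T_n^{(i)}-\nu|=o_P(1)$, and then Chebyshev's inequality applies.

By \eqref{kappa} we have $0<\kappa_i^2\le1/(1+V)$, whence $1-\exp(-w^2/(2(1+V)))\ge\kappa_i^2\br w^2/4$ for all $w$. Using \eqref{kappa} once more, and $v_i\le V$, we find
\begin{equation}\label{bi}
\lim_{n\to\infty}r_n(T^{(i)},P)=E\br{W_i}\le b_i(P):=\frac2{\kappa_i}\big(1-\kappa_i\sqrt{1+v_i}\,\big)^{1/2}.
\end{equation}
Each $b_i$ is estimable. Sharpness and (c) give $\inf_ib_i(P)=0$ for every $P$. Define
\[
d_n(i,j)=E_P\br{\sqrt n\,(T_n^{(i)}-T_n^{(j)})},\qquad
\lambda_n(j,P)=\sum_{i\ge1}2^{-i}\big(d_n(i,j)-b_i\big)^+ .
\]
By \eqref{bi}, $\limsup_nd_n(i,j)\le b_i+b_j$. Hence $\limsup_n\lambda_n(j,P)\le b_j$, which gives (A). For all $i$, $j$ and $n$,
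\[
r_n(T^{(j)},P)\le d_n(i,j)+r_n(T^{(i)},P)\le2^i\lambda_n(j,P)+b_i+r_n(T^{(i)},P),
\]
and choosing $i$ with $2b_i\le\varepsilon$ gives (C). For (B), estimate $d_m(i,j)$, $m\in I_t$, by averaging over $4^t$ blocks of size $a_{t+1}$, and let $\hat b_i\ge0$ be a consistent estimator of $b_i$ based on $a_t$ observations. Substitution into $\bar\lambda_t(j,P)$ yields statistics $\hat\lambda_t(j)$ with
\[
e_t\le t2^{-t}+\sum_i2^{-i}E_P\br{\hat b_i-b_i}\to0 .
\]
Theorem \ref{aggregation} now gives (a).

For the last assertion, let $\mathcal H$ be the set of simple functions with rational values over a countable algebra that generates $\mathcal A$. It is dense in every $L_2(P)$, so
\[
V(P)=\sup_{h\in\mathcal H}\Big\{2\int h\tl_P\,dP-\operatorname{Var}_Ph\Big\}.
\]
Apply \eqref{convolution} to $T=T^{(1)}$ and the centered $h$. With $\Phi$ the standard normal distribution function, Gaussian integration by parts gives
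\[
E\,Z_h\Phi(Z+W)=\frac{\kappa_1}{\sqrt{2\pi}}\int h\tl_P\,dP .
\]
The left side is estimable in the same way as $\kappa_1$, by averaging $\sqrt m\,(\bar h_m-\bar h_n)\Phi(\sqrt m\,(T_m-T_n))$ over the blocks. Here $\bar h_m$ and $\bar h_n$ are the block mean and the overall mean of $h$. So $\int h\tl_P\,dP$ is estimable, and (c) holds.
\end{proof}

\section{Examples}\label{sec:examples}

We discuss three examples. The first is a classical problem, in which efficiency, essential efficiency and conditions (i)--(ii) turn out to be three different things. The other two complete the proof of Theorem \ref{constraints}.

\begin{exam}\label{quadratic}\textbf{Integral of a squared density}

Consider densities $p$ on $[0,1]$ that are bounded away from $0$ and $\infty$, and let $\nu(P)=\int p^2$. Both models below contain the paths $p(1+\tau h)$, for $h$ a centered dyadic step function and $|\tau|$ small. So $\dot\cP$ consists of all mean zero functions, and $\tl_P=2(p-\nu(P))$. A histogram estimates $\tl_P$ consistently. For smoothness above $1/4$ efficient estimators are known; see Bickel and Ritov (1988) and Laurent (1996). We study smoothness exactly $1/4$.

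Divide $[0,1]$ into $K$ equal bins, and let $p_K$ be the average of $p$ over each bin. Put
\[
T_{n,K}=\frac K{n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i\text{ and }X_j\text{ lie in the same bin}\}.
\]
Its bias is $-\int(p-p_K)^2$. In its Hoeffding decomposition the linear term has influence function $2(p_K-\int p_K^2)$, which tends to $\tl_P$ in $L_2(P)$ as $K\to\infty$. The degenerate term has variance $(2\nu+o(1))K/n^2$.

For the lower bounds, given $\sigma\in\{-1,1\}^K$, let $u_\sigma$ equal $\sigma_k$ on the left half of the $k$th bin and $-\sigma_k$ on its right half. Suppose that $p\le C$ and $\int pu_\sigma=\int p^2u_\sigma=0$ for all $\sigma$. Let $P_\sigma$ have density $p(1+\alpha u_\sigma)$, where $0<\alpha<1$. In Appendix \ref{app} we show that, for every estimator $T$ and uniformly distributed $\sigma$,
\begin{equation}\label{cri}
E_\sigma r_m(T,P_\sigma)+\Big\{\exp\Big(\frac{Cm^2\alpha^4}{2K}\Big)\,r_m(T,P)\Big\}^{1/2}\ge\br{\sqrt m\,\alpha^2}-2C\alpha .
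\end{equation}
This is a constrained risk inequality in the manner of Brown and Low (1996). Efromovich and Low (1996) used such inequalities to bound the maximal risk of adaptive estimators of quadratic functionals. Our concern is the behavior at a single density, with the smoothness known.

\begin{subexam}\label{sobolev}\textbf{A sharp bound that is not attained}

Let $\cP$ consist of the above densities that have a finite Sobolev seminorm of order $1/4$,
\[
|p|_{1/4}^2=\iint\frac{(p(x)-p(y))^2}{|x-y|^{3/2}}\,dx\,dy<\infty .
\]
Writing the variance of $p$ within each bin as a double integral, we get
\begin{equation}\label{bias}
\int(p-p_K)^2\le\frac1{2\sqrt K}\iint_{|x-y|\le1/K}\frac{(p(x)-p(y))^2}{|x-y|^{3/2}}\,dx\,dy=o(K^{-1/2}).
\end{equation}
Take $K=\lceil cn\rceil$ with $c>0$ fixed, so that the bias is $o(n^{-1/2})$. By Theorem 2.1 of Jammalamadaka and Janson (1986), a statistic $\sum_{i<j}g_n(X_i,X_j)$ with symmetric kernel and variance $s_n^2$ is asymptotically normal if $\sup|g_n|=o(s_n)$ and $\sup_xE|g_n(x,X_1)|=o(s_n/n)$. This applies to $g_n(x,y)=K\mathbf 1\{\text{same bin}\}+h(x)+h(y)$ for every bounded $h$, since $s_n$ is then of order $n^{3/2}$. The Cram\'er--Wold device and Le Cam's third lemma show that $T_{n,K}$ is regular, with limit distribution $N(0,V+2c\nu)$. The bound is therefore sharp, and by Theorem \ref{sharp} \emph{an essentially efficient estimator exists}.

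Nevertheless, \emph{no estimator is efficient, even if at each $P$ a set of sample sizes of natural density zero is disregarded}. Suppose $T$ were such an estimator. Then, for all $P\in\cP$,
\[
R_n(P)=\frac1n\sum_{n<m\le2n}r_m(T,P)\to0 .
\]
Let $p$ be a dyadic step density with values in $(1/2,3/2)$, and let $c>0$. Take $\alpha=n^{-1/4}$, and let $K$ be the power of $2$ in $[cn,2cn)$. For large $n$, $p$ is constant on the bins, and \eqref{cri} with $C=3/2$ gives
\[
E_\sigma R_n(P_\sigma)\ge1-3n^{-1/4}-\{e^{3/c}R_n(P)\}^{1/2}\to1 .
\]
The function $g=pu_\sigma$ satisfies $\int_0^{1-y}(g(x+y)-g(x))^2dx\le9\min(1,2Ky)$. Hence $|g|_{1/4}^2\le72\sqrt{2K}$ and $|\alpha g|^2_{1/4}\le144\sqrt c$. We may choose first $c$ small and then $n$ large. So arbitrarily close to $p$ in the norm $\|\cdot\|_\infty+|\cdot|_{1/4}$ there is a dyadic step density at which $R_n>3/4$, with $n$ as large as we please.

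Repeat this step, starting from the uniform density. Each $R_n$ is continuous in the supremum norm. We can therefore take the successive perturbations summable in norm, and so small that all densities have values in $(1/2,3/2)$ and the values $R_{n_1},R_{n_2},\dots$ obtained earlier stay above $1/2$. The limit density belongs to $\cP$ and has $R_{n_s}\ge1/2$ for all $s$, a contradiction.

This argument takes place within the Polish space $\Omega$ of those densities in $\cP$ that are norm limits of dyadic step functions. On a compact subset of $\Omega$ the convergence in \eqref{bias} is uniform, so $T_{n,K}$ is efficient there for a suitable $K=o(n)$. Thus (i), (ii) and (iv) of Theorem \ref{main} hold on $\Omega$ without any exceptional sample sizes, and still there is no efficient estimator. The theorem is false for ordinary efficiency, and also with natural density in place of logarithmic density.
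\end{subexam}

\begin{subexam}\label{nikolskii}\textbf{A bound that is not essentially attained}

Enlarge the model by requiring only $\int(p-p_K)^2=O(K^{-1/2})$ along powers of $2$. With $K$ of order $n$, $T_{n,K}$ is still $\sqrt n$-consistent, so (i) and (ii) hold. Consider the prior $\Pi$ given by
\[
p=\prod_{l\ge1}(1+\xi_l\alpha_lu_{\sigma^l}),\qquad\alpha_l=2^{-1-l/4},
\]
with all $\xi_l\in\{0,1\}$ and $\sigma^l\in\{-1,1\}^{2^l}$ independent and uniformly distributed. These densities are uniformly bounded away from $0$ and $\infty$. Integrating out binary digits, the finest first, we find $\int p^2=\prod_l(1+\xi_l\alpha_l^2)$ and $\int(p-p_{2^l})^2=O(2^{-l/2})$. In the same way, the product without its $l$th factor satisfies the conditions for \eqref{cri} with $K=2^l$.

Let $2^l\le m<2^{l+1}$ and $\beta_m=\int r_m(T,P)\,d\Pi(P)$. Averaging \eqref{cri} over the other factors gives $2\beta_m+(2C'\beta_m)^{1/2}\ge1/4-o(1)$ for a constant $C'$. So $\liminf_m\beta_m>0$, and by bounded convergence no estimator is essentially efficient $\Pi$-almost everywhere. Here it is condition (iii) that fails.
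\end{subexam}
\end{exam}

\begin{exam}\label{commonmean}\textbf{Infinitely many components with a common mean}

This is an infinite-dimensional relative of Example 5.4 of Klaassen and Susyanto (2015). Let $\mathcal G$ consist of the uniform distribution $G_0$ on $[0,1]$ and the uniform distributions on finite subsets of $[0,1]$. For $G\in\mathcal G$ let $\pi(G)$ be the probability that two independent draws coincide. One observation is $X=(Y_j,U_j)_{j\ge1}$, with independent components
\[
Y_j\sim N(\theta_j+\gamma_j,\,2^j),\qquad U_j\sim G_j,\qquad\gamma_j=2^{j+2}\pi(G_j)^{1/4}.
\]
The bounded sequence $(\theta_j)$ and the distributions $G_j\in\mathcal G$ are unknown. Every point of $\mathcal G$ is isolated in the Hellinger metric, so the $G_j$ contribute no scores.

Let $\hat\pi$ be the fraction of tied pairs among the $n$ observations of $U_j$, and write $\pi=\pi(G_j)$. If $\pi=0$, then $\hat\pi=0$ almost surely. Otherwise the tie indicators are pairwise independent, so $E(\hat\pi-\pi)^2\le4\pi/n^2$. We also have
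\[
|\hat\pi^{1/4}-\pi^{1/4}|\le\pi^{-3/4}|\hat\pi-\pi|,\qquad(\hat\pi^{1/4}-\pi^{1/4})^4\le(\hat\pi-\pi)^2/\pi .
\]
Hence $nE(\hat\pi^{1/4}-\pi^{1/4})^2$ tends to $0$ and never exceeds $2$. With $\bar Y_j$ the sample mean, $\hat\theta_{n,j}=\bar Y_j-2^{j+2}\hat\pi^{1/4}$ is thus efficient for $\theta_j$. By dominated convergence the sequence $(4^{-j}\hat\theta_{n,j})_j$ is even efficient in the norm of the Hilbert space $\ell_2$.

Let $\cQ$ be given by $\theta_j-\theta_1=0$ for all $j$, and let $\nu=\theta_1$. Within $\cQ$ the score for $\nu$ is $\sum_j2^{-j}(Y_j-\nu-\gamma_j)$, with variance $1$. It is also the efficient influence function, and it has the form \eqref{projection}. So $V\equiv1$, and an essentially efficient estimator exists by the first part of Theorem \ref{constraints}.

Suppose that $T$ were efficient within $\cQ$. We shall choose integers $n_1<n_2<\cdots$ with $n_j\ge4^j$. For $0\le s\le\infty$ let $M_s$ be the following mixture law of the observations. Take $\nu=0$ and $G_j=G_0$ for $j>s$. For $j\le s$ let $G_j$ be uniform on $16n_j^2$ points drawn independently from $G_0$. Then $\gamma_j=2^{j+1}/\sqrt{n_j}$ for $j\le s$, and $S_n(P)$ equals the statistic
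\[
S_n^{(s)}=\sum_j2^{-j}\bar Y_j-\sum_{j\le s}\frac2{\sqrt{n_j}} .
\]
By bounded convergence, $\sqrt n\,(T_n-S_n^{(s)})\to0$ in $M_s$-probability, for every $s\le\infty$. Each $M_s$ is a product over the components. For $j\le s$, the law of $n$ observations of $U_j$ is within total variation distance
\begin{equation}\label{birthday}
n^2/(32n_j^2)
\end{equation}
of $G_0^n$, since this bounds the probability that one of the points is drawn twice.

Given $n_1,\dots,n_{s-1}$, the events $H_{s,n}=\{\sqrt n\,|T_n-S_n^{(s-1)}|>1\}$ satisfy $M_{s-1}(H_{s,n})\to0$. If $n_s=n$, passing from $M_{s-1}$ to $M_s$ at sample size $n$ has two effects. It shifts $Y_s$ by $2^{s+1}/\sqrt n$, which is a contiguous change, and it alters the law of the observations of $U_s$ by at most $1/32$. So we can choose $n_s$ with $M_s(H_{s,n_s})\le1/8$. We take it so large that, moreover, $M_{s-1}$ and $M_s$ are within distance $2^{-s-2}$ at sample size $n_{s-1}$. Summing these distances over the later components gives $M_\infty(H_{s,n_s})\le1/4$ for all $s$. But outside $H_{s,n_s}$,
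\[
\sqrt{n_s}\,\big(T_{n_s}-S_{n_s}^{(\infty)}\big)\ge\sqrt{n_s}\,\big(S_{n_s}^{(s-1)}-S_{n_s}^{(\infty)}\big)-1\ge1 .
\]
This contradicts the convergence under $M_\infty$. So the theorem of Klaassen and Susyanto does not extend to Hilbert space parameters, even for linear constraints and a known information bound.
\end{exam}

\begin{exam}\label{notestimable}\textbf{A bound that cannot be estimated}

Let $X=(Y_0,Y_1,U_1,U_2,\dots)$ have independent components, with $Y_i\sim N(m_i,1)$ and $U_j\sim G_j\in\mathcal G$ as above. Put
\[
\theta_0=m_0,\qquad\theta_j=(m_1-m_0)\mathbf 1\{G_j=G_0\},\quad j\ge1 .
\]
Efficient estimators are $\bar Y_0$ and $(\bar Y_1-\bar Y_0)\mathbf 1\{\text{no ties among the observations of }U_j\}$. The submodel \eqref{submodel} satisfies \eqref{projection}. Its bound is $V=1/2$ if some $G_j$ equals $G_0$, and $V=1$ otherwise.

Suppose $\hat V_n$ were consistent on $\cQ$. Take $m_0=m_1=0$ and define the mixtures $M_s$ as in Example \ref{commonmean}. Then $\hat V_n\to1/2$ in probability under $M_s$ for finite $s$, and $\hat V_n\to1$ under $M_\infty$. Choose successively $n_s\ge2n_{s-1}$ with $M_{s-1}(\hat V_{n_s}>3/4)\le1/4$. By \eqref{birthday},
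\[
M_\infty(\hat V_{n_s}>3/4)\le\frac14+\sum_{j\ge s}\frac{n_s^2}{32n_j^2}<\frac12
\]
for all $s$, a contradiction. The bound is sharp but not estimable, so no essentially efficient estimator exists. For topological obstructions of this kind in testing, see Dembo and Peres (1994).
\end{exam}

\appendix

\section{Remaining Proofs}\label{app}

\begin{proof}[Proof that {\rm(v)} implies {\rm(iii)} in Theorem \ref{main}]
If $\omega\to\omega_0$, then $P_\omega\to P_{\omega_0}$ in total variation and $\tl_{P_\omega}\to\tl_{P_{\omega_0}}$ in $P_{\omega_0}$-probability. So for fixed $n$ the map $\omega\mapsto r_n(T,P_\omega)$ is continuous, uniformly in $T$.

Suppose that (iii) fails for some $\varepsilon>0$. We use an exhaustion argument of a kind that is standard in descriptive set theory; cf.\ Kechris (1995, Section 21). Let $O$ be the union of all open subsets of $\Omega$ whose image in $\cP$ is covered by countably many sets of ambiguity at most $\varepsilon$. Since $\Omega$ has a countable base, $O$ itself has this property. Hence $F=\Omega\setminus O$ is not empty. If an open set $B$ meets $F$, then the image of $B\cap F$ has ambiguity greater than $\varepsilon$, for otherwise $B\subset O$.

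Fix a complete metric on $\Omega$ and put $B_0=\Omega$. We construct random nested open balls $B_1,B_2,\dots$ with centers in $F$. Given $B_{s-1}$, choose $N_s\ge s$ and a prior $\Pi_s$ with finite support in $B_{s-1}\cap F$ such that $A_{N_s}(\rho(\Pi_s))>\varepsilon$. Draw $\omega_s$ from $\Pi_s$. By \eqref{lower}, for every estimator $T$,
\[
E\,A_{N_s}\big(r(T,P_{\omega_s})\big)\ge\varepsilon/2 .
\]
Let $B_s$ be a ball around $\omega_s$ of radius at most $1/s$, with closure in $B_{s-1}$. Take it so small that on $B_s$, and for all $T$, $A_{N_s}(r(T,P_\omega))$ differs by at most $\varepsilon/4$ from its value at $\omega_s$.

The balls shrink to a random point $\omega_\infty$. At every stage only finitely many balls are possible, so the law $\Pi$ of $\omega_\infty$ has compact support. Moreover,
\[
E\,A_{N_s}\big(r(T,P_{\omega_\infty})\big)\ge\varepsilon/4\qquad\text{for all $s$ and all $T$}.
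\]
If $T$ were essentially efficient $\Pi$-almost everywhere, the left side would tend to zero by bounded convergence, since $N_s\ge s$. So (v) fails.
\end{proof}

\begin{proof}[Proof of \eqref{cri}]
Let $J_1,\dots,J_K$ be the bins. The mixture $E_\sigma P_\sigma^m$ has density $L=E_\sigma\prod_{i\le m}(1+\alpha u_\sigma(X_i))$ with respect to $P^m$. With $\sigma'$ an independent copy of $\sigma$,
\[
E_PL^2=E\Big(1+\alpha^2\sum_k\sigma_k\sigma_k'P(J_k)\Big)^m\le\prod_k\cosh\big(m\alpha^2P(J_k)\big)\le\exp\Big(\frac{Cm^2\alpha^4}{2K}\Big).
\]
By the Cauchy--Schwarz inequality, $E_\sigma E_{P_\sigma}\br{\sqrt m\,(T_m-S_m(P))}$ is therefore at most the second term on the left side of \eqref{cri}. Further, $\nu(P_\sigma)=(1+\alpha^2)\nu(P)$, so that
\[
S_m(P_\sigma)-S_m(P)=\frac{2\alpha}m\sum_{i=1}^m(pu_\sigma)(X_i)-\alpha^2\nu(P).
\]
Under $P_\sigma$ this has mean $\alpha^2\nu(P)\ge\alpha^2$ and standard deviation at most $2C\alpha/\sqrt m$. Hence
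\[
E_{P_\sigma}\br{\sqrt m\,(S_m(P_\sigma)-S_m(P))}\ge\br{\sqrt m\,\alpha^2}-2C\alpha ,
\]
and the triangle inequality completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Bickel, P.J. (1982). On adaptive estimation. \emph{Ann. Statist.} \textbf{10}, 647--671.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, Baltimore.
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} \textbf{50}, 381--393.
\item Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} \textbf{24}, 2524--2535.
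\item Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} \textbf{34}, 305--334.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} \textbf{22}, 106--117.
\item Donald, S.G., Imbens, G.W. and Newey, W.K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} \textbf{117}, 55--93.
\item Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} \textbf{24}, 1106--1125.
\item van Erven, T., Gr\"unwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC--BIC dilemma. \emph{J. R. Stat. Soc. B} \textbf{74}, 361--417.
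\item Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{39}, 42--47.
\item Jammalamadaka, S.R. and Janson, S. (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.} \textbf{14}, 1347--1358.
\item Kechris, A.S. (1995). \emph{Classical Descriptive Set Theory}. Springer, New York.
\item Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} \textbf{15}, 1548--1562.
\item Klaassen, C.A.J. (2023). Semiparametric statistics and the spread inequality. arXiv:2312.14728.
\item Klaassen, C.A.J. and Susyanto, N. (2015). Semiparametrically efficient estimation of constrained Euclidean parameters. arXiv:1508.03416.
\item Klaassen, C.A.J. and Susyanto, N. (2016). Semiparametrically efficient estimation of Euclidean parameters under equality constraints. arXiv:1606.07749.
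\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} \textbf{24}, 659--681.
\item Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} \textbf{31}, 140--150.
\item Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} \textbf{18}, 925--938.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} \textbf{14}, 1139--1151.
\end{list}

\end{document}
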